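\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathrm{P}}
\newcommand{\sB}{\mathrm{B}}
\newcommand{\lest}{\le_{\mathrm{st}}}
\allowdisplaybreaks
\begin{document}

\title{Moment Generating Function of the AoI in Multi-Source Two-Server Systems with General Service Times, and Conditions for Preemption to Beat Blocking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Poisson sources whose updates pass through a bufferless transmitter server and then a bufferless sink server. Moltafet, Leinonen, and Codreanu found the moment generating function (MGF) of the age of information (AoI) when both servers are exponential and both preempt or both block. We obtain the MGF for arbitrary independent, source-dependent service times with finite means. Each server may preempt with any probability that depends on the two sources involved and on the elapsed service time.

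We then compare policies when the sources share their service laws. If both laws are new-worse-than-used (NWU), preemption stochastically minimizes the AoI of every source among causal source-blind policies whose transmitter admits packets when idle and uses only the history of its current busy period. This remains true with any number of exponential relays between the two servers. In particular, it proves the superiority of preemption that those authors observed numerically. If both laws are new-better-than-used (NBU), the average AoI of the two-server system under blocking is less than twice that under preemption. Unless both NBU laws are exponential, blocking is strictly better for every source whose traffic share is below an explicit threshold.
\end{abstract}

\section{Introduction}

In many monitoring applications, a sample such as an image must be both transmitted and processed before it is of use. The freshness of the result is measured by the age of information (AoI) \cite{kaul}. The AoI $\Delta_i(t)$ of source $i$ is $t$ minus the generation time of the newest source $i$ packet delivered by time $t$.

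Exact results for bufferless servers in series mostly assume exponential service. The work in \cite{yates} gives the AoI distribution of a single-source preemptive line, \cite{sinha} computes the mean peak AoI of preemptive and non-preemptive lines, and \cite{akar} treats dedicated transmitters that feed a shared server. Two-stage systems with non-exponential service have been studied through the average AoI or average peak AoI \cite{zou,zhu}.

More is known for several sources sharing one server. The MGF of the AoI with general service times is derived in \cite{mg11,prob}. Preemption probabilities indexed by pairs of sources are analyzed for phase-type service in \cite{dogan}. Self-preemption based on the elapsed service time is proposed in \cite{elapsed}, where the average AoI is computed. On the optimization side, \cite{bedewy} shows for a single flow in a multihop network that preemption is optimal with exponential service, and that a non-preemptive policy is near-optimal with new-better-than-used (NBU) service.

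In this paper, we derive the MGF of the AoI for Poisson sources and two bufferless servers, with general service times and source- and time-dependent preemption at both servers. For sources with common service laws, we also compare preemption with blocking in the new-worse-than-used (NWU) and NBU classes.

The comparison does not follow by treating the servers one at a time. An earlier departure from the transmitter can destroy a packet of another source in the sink server, so a faster transmitter is not automatically better. We prove a stronger property: with NWU transmission times, the renewal process of departures under blocking can be realized as a \emph{subset} of the one under preemption.

The closest work is that of Moltafet, Leinonen, and Codreanu \cite{source}. Their Theorems 1 and 2 give the MGF for exponential servers under the preemptive and blocking policies, and both are special cases of our Theorem~\ref{th:mgf}. They also report, from experiments, that preemption seems to outperform blocking for all parameter values. Our Theorem~\ref{th:nwu} proves this in the stochastic order and for all NWU laws. Theorem~\ref{th:nbu} shows that it fails for every pair of NBU laws other than two exponentials.

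\section{System Model}

There are $C$ independent Poisson sources with rates $\lambda_i>0$. Source 1 is the source of interest, and we put $\lambda=\sum_i\lambda_i$ and $p=\lambda_1/\lambda$. A source $i$ packet needs a transmission time $S_i\ge0$ with law $F_i$, followed by a computation time $V_i>0$ with law $G_i$ at the sink server. All service times are independent of each other and of the arrivals, and have means in $(0,\infty)$. Neither server has a waiting room, and preempted or blocked packets are lost. If a completion and an arrival coincide, the completion is handled first.

We write $\bar F$ for the tail of a law $F$, $M_X(s)=\E[e^{sX}]$, $*$ for convolution, and $\delta_0$ for the unit mass at $0$. The relation $X\lest X'$ means that $\Pr(X>x)\le\Pr(X'>x)$ for all $x$. A law $F$ is NWU if
\begin{equation}\label{eq:nwu}
\bar F(u+v)\ge\bar F(u)\bar F(v)\qquad\text{for all }u,v\ge0,
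\end{equation}
and NBU if the reverse inequality holds. Hyperexponential laws are NWU, while deterministic, uniform, and Erlang laws are NBU. The exponential law is both.

\subsection{Packet Management Policies}

\emph{General policy.} An idle server admits every arrival. Suppose that a source $j$ packet finds a source $i$ packet that has been in service for a time $u$. It preempts that packet with probability $\theta_{ij}(u)$ at the transmitter and $\eta_{ij}(u)$ at the sink server, and is blocked otherwise. These functions are measurable and otherwise arbitrary. The \emph{preemptive policy} $\sP$ of \cite{source} is $\theta=\eta\equiv1$, and the \emph{blocking policy} $\sB$ is $\theta=\eta\equiv0$. We denote the stationary AoI by $\Delta_1$; its existence is shown in Section~\ref{sec:general}.

\emph{Admissible policies.} In Theorem~\ref{th:nwu}, we allow $n\ge0$ bufferless exponential relays, with arbitrary rates, in series between the two servers. A packet in any server is served continuously until it completes or is discarded. We call a policy admissible if:
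\begin{itemize}
\item It is causal and does not use source indices. In particular, it does not know service times in advance.
\item The transmitter follows a \emph{busy-period rule}. That is, it admits packets when idle, and it chooses between preempting and blocking by a fixed, possibly randomized, function of the history of the current busy period, with time measured from the start of that period.
\end{itemize}
The relays and the sink server may use the past of all servers to admit, preempt, block, or discard packets. Every general policy whose $\theta$ and $\eta$ do not depend on $(i,j)$ is admissible.

\subsection{Summary of the Main Results}

For the transmitter, let
\[
\beta_i(u)=\exp\Big(-\sum_j\lambda_j\int_0^u\theta_{ij}(v)\,dv\Big),\qquad
a_{ij}(du)=\lambda_j\theta_{ij}(u)\beta_i(u)\bar F_i(u)\,du .
\]
With $a^{*l}$ denoting a matrix convolution power, define the measures
\begin{equation}\label{eq:Q}
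Q_j^s=\sum_i\sum_{l\ge0}\big(\lambda_ie^{-\lambda u}du\big)*(a^{*l})_{ij}*\big(e^{su}\beta_j(u)F_j(du)\big),\qquad Q_j=Q_j^0,\qquad Q=\sum_jQ_j .
\end{equation}
For the sink server, let $U_i=\sum_{l\ge0}U_{i,l}$, where
\[
U_{i,0}=\delta_0,\qquad U_{i,l+1}(du)=\sum_j(1-\eta_{ij}(u))\,(U_{i,l}*Q_j)(du),
\]
and put
\begin{align}
A_{ij}(s)&=\iint e^{s(v+y)}\eta_{ij}(v+y)\bar G_i(v+y)\,U_i(dv)Q_j(dy),\label{eq:A}\\
B_{ij}(s)&=\iint e^{s(v+y)}\big[\bar G_i(v)-\bar G_i(v+y)\big]U_i(dv)Q_j(dy),\label{eq:B}\\
d(s)&=\iint\E\big[e^{sV_1};\,v<V_1\le v+y\big]\,U_1(dv)Q(dy),\label{eq:d}\\
\tau_i(s)&=\iint\big[\bar G_i(v)-(1-\eta_{i1}(v+y))\bar G_i(v+y)\big]U_i(dv)Q_1^s(dy).\label{eq:tau}
\end{align}
Let $\mathbf K=\mathbf A+\mathbf B$, and let $\tilde{\mathbf K}$ be $\mathbf K$ with its first row replaced by the first row of $\mathbf A$. Let $\boldsymbol\nu$ be the row vector with $\boldsymbol\nu\mathbf K(0)=\boldsymbol\nu$ and $\boldsymbol\nu\mathbf K'(0^-)\mathbf 1=1$.

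\begin{theorem}\label{th:mgf}
In the two-server system under any general policy, the MGF of the AoI of source 1 is
\begin{equation}\label{eq:main}
M_{\Delta_1}(s)=-\frac{d(s)\sum_i\nu_i\tau_i(s)}{s}\cdot\frac{\det(\mathbf I-\mathbf K(s))}{\det(\mathbf I-\tilde{\mathbf K}(s))}.
\end{equation}
This holds for every $s<0$, and so determines the law of $\Delta_1$. It also holds for every $s>0$ at which $\mathbf K(s)$ is finite and $\tilde{\mathbf K}(s)$ has spectral radius below one.
\end{theorem}
\begin{proof}
See Section~\ref{sec:general}.
\end{proof}

The remaining results assume \emph{common laws}: $F_i=F$ and $G_i=G$ for all $i$. Let $S\sim F$, $V\sim G$, and $Z\sim\mathrm{Exp}(\lambda)$ be independent. Let $Y^\sB=Z+S$, and let $Y^\sP$ be independent of $V$ with
\begin{equation}\label{eq:YP}
M_{Y^\sP}(s)=\frac{\lambda M_S(s-\lambda)}{\lambda M_S(s-\lambda)-s}.
\end{equation}
These are the interdeparture times of the transmitter under the two policies. Denote their laws by $Q^\sB$ and $Q^\sP$, and their renewal measures, including the atom at $0$, by $U^\sB$ and $U^\sP$. Put
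\[
h(s)=\int e^{sv}\bar G(v)\,U^\sB(dv),\qquad
w(s)=\int\E\big[e^{sS}\big(\bar G(v)-\bar G(v+Z+S)\big)\big]U^\sB(dv),
\]
\[
c^\sP=\frac{\E[Y^\sP]}{\Pr(V\le Y^\sP)},\qquad c^\sB=\E[Y^\sB]\,h(0).
\]

\begin{corollary}\label{cor}
With common laws and $s<0$,
\begin{align}
M_{\Delta_1^\sP}(s)&=\frac{p\,M_{Y^\sP}(s)\,\E[e^{sV};V\le Y^\sP]}{1-M_{Y^\sP}(s)+p\,\E[e^{sY^\sP};V\le Y^\sP]},\label{eq:PP}\\
M_{\Delta_1^\sB}(s)&=\frac{p\,w(s)M_V(s)\,(M_{Y^\sB}(s)-1)h(s)}{s\,c^\sB\,\big[p-(1-p)(M_{Y^\sB}(s)-1)h(s)\big]}.\label{eq:BB}
\end{align}
\end{corollary}
\begin{proof}
See Section~\ref{sec:cor}.
\end{proof}

\begin{theorem}\label{th:nwu}
Let the common laws $F$ and $G$ be NWU, and allow any number of exponential relays. Let $\sP$ preempt at every server, and let $\pi$ be any admissible policy. Start the system empty, with infinite ages. Then, for every $t$,
\[
\Delta_1^\sP(t)\lest\Delta_1^\pi(t)\qquad\text{and}\qquad\max_i\Delta_i^\sP(t)\lest\max_i\Delta_i^\pi(t).
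\]
The same inequalities hold for stationary versions of the two systems. In particular, $\Delta_1^\sP\lest\Delta_1^\sB$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:nwu}.
\end{proof}

The Appendix shows that Theorem~\ref{th:nwu} becomes false if the transmitter may also use the length of its last idle period.

\begin{theorem}\label{th:nbu}
In the two-server system, let the common laws $F$ and $G$ be NBU. Then $\gamma=c^\sP-c^\sB\ge0$, with equality if and only if both laws are exponential, and
\begin{equation}\label{eq:nbu}
\E[\Delta_1^\sB]-\E[\Delta_1^\sP]\le\E[S]+\E[V]-\frac{1-p}{p}\,\gamma .
\end{equation}
Moreover, $\E[\Delta_1^\sB]<2\,\E[\Delta_1^\sP]$, and the factor $2$ is best possible. Blocking has strictly smaller average AoI whenever $p<\gamma/(\gamma+\E[S]+\E[V])$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:nbu}. The sharpness of the factor $2$ is shown in Section~\ref{sec:val}.
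\end{proof}

\section{The Renewal Embedding Technique}\label{sec:tools}

The transmitter is empty after each departure. Under a general policy or a busy-period rule, its interdeparture times are therefore i.i.d. They have the form $Y=Z+L$, where the idle period $Z$ is independent of the busy period $L$. Given the past, each admitted packet completes with probability at least $\min_i\E[e^{-\lambda S_i}]>0$ and occupies the server for a mean time of at most $\max_i\E[S_i]$. Hence $\E[Y]<\infty$.

In this section the laws are common, and a hat denotes the Laplace transform at $z>0$. The first lemma compares an arbitrary busy-period rule with preemption.

\begin{lemma}\label{lem:factor}
Let $Q$ be the law of $Y$ under a busy-period rule. There is a function $\kappa$ on $(0,\infty)$, of at most linear growth, such that
\begin{equation}\label{eq:factor}
1-\hat Q(z)=\big(1+\hat\kappa(z)\big)\big(1-\hat Q^\sP(z)\big).
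\end{equation}
If $F$ is NWU then $\kappa\ge0$, and if $F$ is NBU then $\kappa\le0$. For the blocking rule,
\begin{equation}\label{eq:kappaB}
\kappa(t)=\lambda^2\int_0^te^{-\lambda(t-u)}\big[\bar F(t)-\bar F(u)\bar F(t-u)\big]du .
\end{equation}
\end{lemma}
\begin{proof}
Let $0=t_0<t_1<\cdots$ be the arrival times in a busy period $[0,L]$. All sums below run over these arrivals. Let $\bar F^{(l)}$ be the conditional tail of the remaining service time just after the decision at $t_l$. It equals $\bar F$ if the arrival is admitted. It equals $\bar F(u+\cdot)/\bar F(u)$ if a packet with elapsed time $u$ is kept. Define
\[
\kappa(t)=\lambda\,\E\sum_{l:\,t_l\le t}e^{-\lambda(t-t_l)}\big[\bar F^{(l)}(t-t_l)-\bar F(t-t_l)\big].
\]
Then $|\kappa(t)|\le\lambda(1+\lambda t)$, and the claims about its sign follow from \eqref{eq:nwu}. Under blocking, arrivals during the busy period have intensity $\lambda\bar F(u)$ at time $u>0$, which gives \eqref{eq:kappaB}.

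Put
\[
\phi=\int_0^\infty e^{-(\lambda+z)v}\bar F(v)\,dv,\qquad\Lambda=\E\int_0^Le^{-zt}dt,
\]
and define $\phi_l$ like $\phi$, with $\bar F^{(l)}$ in place of $\bar F$. The compensation formula for Poisson arrivals gives $\E\sum_le^{-zt_l}=1+\lambda\Lambda$. Splitting $[0,L]$ at the arrivals gives
\[
\Lambda=\E\sum_le^{-zt_l}\phi_l=\phi\,(1+\lambda\Lambda)+\hat\kappa(z)/\lambda .
\]
Thus $(1+\lambda\Lambda)(1-\lambda\phi)=1+\hat\kappa(z)$, where $\lambda\phi<1$. Since $\hat Q(z)=\lambda(1-z\Lambda)/(\lambda+z)$, we obtain
\[
1-\hat Q(z)=\frac{z(1+\lambda\Lambda)}{\lambda+z}=\frac{z\,(1+\hat\kappa(z))}{(\lambda+z)(1-\lambda\phi)}.
\]
Under preemption $\kappa=0$. Dividing the two instances of this identity proves \eqref{eq:factor}.
\end{proof}

The \emph{renewal set} of a law is $\{0,Y_1,Y_1+Y_2,\dots\}$, where the $Y_l$ are i.i.d. with that law. The next lemma turns a factorization like \eqref{eq:factor} into an inclusion of renewal sets. It is an elementary instance of the embedding ideas of Rost \cite{rost} and Bertoin \cite{bertoin}, and we include a direct proof.

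\begin{lemma}\label{lem:embed}
Let $Q$ and $Q'$ be probability laws on $(0,\infty)$. Suppose that $1-\hat Q=\hat H\,(1-\hat Q')$ for all $z>0$, where $H=\delta_0+H_+$ and $H_+$ is a nonnegative measure. Then the renewal sets $\mathcal R$ of $Q$ and $\mathcal R'$ of $Q'$ can be coupled so that $\mathcal R\subseteq\mathcal R'$.
\end{lemma}
\begin{proof}
By uniqueness of Laplace transforms, $H*Q'=H_++Q$. Hence the density $r=dQ/d(H*Q')$ can be chosen with values in $[0,1]$, and
\begin{equation}\label{eq:H}
H=\delta_0+(1-r)\,(H*Q').
\end{equation}
Run a random walk from $0$ with step law $Q'$. After each step, stop with probability $r(x)$, where $x$ is the new position. Let $H'$ be the expected occupation measure of the positions visited strictly before stopping. It satisfies \eqref{eq:H}. It also has a finite Laplace transform, because it is bounded by the renewal measure of $Q'$.

The measure $D=|H-H'|$ therefore satisfies $D\le D*Q'$. This gives $\hat D\le\hat D\hat Q'$, and so $D=0$. The stopping position consequently has law $r\,(H*Q')=Q$, which has total mass one. Restart the procedure at each stopping position. These positions, together with $0$, form $\mathcal R$, and all the positions of the walk form $\mathcal R'$.
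\end{proof}

The last lemma explains why an inclusion is useful.

\begin{lemma}\label{lem:count}
Fix times $a_1<\dots<a_m\le x$. Consider a server with i.i.d. service times from an NWU law $G$. It may start a service only at these times, at most once at each, and may abandon a service at any time. Its decisions depend on its past and on independent randomness. Then the number of completions by time $x$ is stochastically largest when it starts a new service at every $a_l$.
\end{lemma}
\begin{proof}
Put $a_{m+1}=x$. Between the decision at $a_l$ and time $a_{l+1}$ there is at most one completion; let $\xi_l$ be its indicator. After that decision, the server is empty, has a new packet, or has a partly served packet. In each case \eqref{eq:nwu} gives
\[
\Pr(\xi_l=1\mid\xi_1,\dots,\xi_{l-1})\le G(a_{l+1}-a_l).
\]
If a new service starts at every $a_l$, the indicators are independent and attain these bounds. Generating both sequences from the same independent uniform variables orders them term by term.
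\end{proof}

\section{AoI Analysis}

\subsection{General Policy}\label{sec:general}

\subsubsection{Output of the transmitter}
For a departure from the transmitter, let $Y$ be the time since the previous departure, $T$ the transmission time of the departing packet, and $J$ its source. The triples $(Y,T,J)$ are i.i.d. There is no waiting, so $T$ is also the age of the packet when it departs.

An admitted source $i$ packet is preempted by source $j$ at an elapsed time in $du$ with probability $a_{ij}(du)$. It completes at an elapsed time in $du$ with probability $\beta_i(u)F_i(du)$. An interdeparture time consists of an idle period, $l\ge0$ preempted services, and one completed service. Comparing with \eqref{eq:Q}, we find
\[
Q_j^s(dy)=\E[e^{sT};\,Y\in dy,\ J=j].
\]

\subsubsection{Admissions to the sink server}
When the sink server admits a packet, the transmitter is empty and a new computation begins. The future of the servers then depends on the past only through the source $i$ of that packet.

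Place this admission at time $0$. Let $X$ be the time of the next admission, and let $J'$ and $T'$ be the source and transmission time of the packet admitted then. Let $\mathcal D$ be the event that the packet admitted at $0$ is delivered.

By induction on $l$, $U_{i,l}(dv)$ is the probability that the $l$th subsequent transmitter departure lies in $dv$ and that the first $l$ departures would all be blocked if the computation were still running. This event is independent of $V_i$. Suppose that $V_i>v$ and that the following departure occurs at $v+y$ and belongs to source $j$. If $V_i\le v+y$, that packet is admitted after a delivery. If $V_i>v+y$, it is admitted by preemption with probability $\eta_{ij}(v+y)$. Summing over $l$ identifies \eqref{eq:A}--\eqref{eq:tau} as
\begin{align*}
A_{ij}(s)&=\E_i[e^{sX};\,\mathcal D^c,\ J'=j],& B_{ij}(s)&=\E_i[e^{sX};\,\mathcal D,\ J'=j],\\
d(s)&=\E_1[e^{sV_1};\,\mathcal D],&\tau_i(s)&=\E_i[e^{sT'};\,J'=1].
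\end{align*}

The admissions thus form a Markov renewal process whose kernel has transform $\mathbf K$. Since $Y$ contains an independent exponential idle period, $B_{ij}(0)\ge\Pr(V_i\le Y,J=j)>0$. Also, $X$ is at most the time of the first transmitter departure at or after $V_i$. That time has a finite mean, by Wald's identity and the linear growth of the renewal function. The process therefore has a stationary ergodic version, in which source $i$ admissions occur at rate $\nu_i$.

\subsubsection{Calculation of the MGF}
Let $g_i(s)$ be the MGF of the time from a source $i$ admission to the first subsequent source 1 delivery, which may be that of the admitted packet itself. The matrix $\tilde{\mathbf K}$ describes the intervals between admissions that contain no source 1 delivery. Hence
\[
\mathbf g(s)=\sum_{l\ge0}\tilde{\mathbf K}(s)^l\,\mathbf e_1\,d(s)=(\mathbf I-\tilde{\mathbf K}(s))^{-1}\mathbf e_1\,d(s),
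\]
where $\mathbf e_1$ is the first unit vector. For $s<0$ the series converges because all row sums are below one. For $s>0$ it converges by assumption, and $d(s)\le\sum_jB_{1j}(s)$ and $\tau_i(s)\le K_{i1}(s)$ are finite.

As in \cite{inoue}, we integrate over the intervals between deliveries. Suppose that a source 1 packet of age $T$ is admitted at time $0$ and delivered at $V_1$, and that the next source 1 delivery occurs at $W$. Packets do not overtake each other, so this packet contributes
\[
\int_{V_1}^We^{s(T+t)}dt=e^{sT}\,\frac{e^{sW}-e^{sV_1}}{s}
\]
to $\int e^{s\Delta_1(t)}dt$. A packet that is not delivered contributes nothing.

The age $T$ is independent of the evolution after the admission. The rate of source 1 admissions, weighted by $e^{sT}$, is $\sum_i\nu_i\tau_i(s)$. Moreover, $\E_1[e^{sW};\mathcal D]=\mathbf e_1^\top\mathbf B(s)\mathbf g(s)$. Campbell's formula for the stationary admission process now gives
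\[
M_{\Delta_1}(s)=\frac{d(s)\sum_i\nu_i\tau_i(s)}{s}\Big[\mathbf e_1^\top\mathbf B(\mathbf I-\tilde{\mathbf K})^{-1}\mathbf e_1-1\Big].
\]
Since $\mathbf I-\mathbf K=(\mathbf I-\tilde{\mathbf K})-\mathbf e_1\mathbf e_1^\top\mathbf B$, the matrix determinant lemma shows that the bracket equals $-\det(\mathbf I-\mathbf K)/\det(\mathbf I-\tilde{\mathbf K})$. This proves Theorem~\ref{th:mgf}.

\subsection{Preemptive and Blocking Policies}\label{sec:cor}

Assume common laws, and let $\theta$ and $\eta$ be independent of the source indices. Then
\[
K_{ij}(s)=k(s)\lambda_j/\lambda,\qquad B_{ij}(s)=b(s)\lambda_j/\lambda,\qquad\sum_i\nu_i\tau_i(s)=p\,\tau(s),
\]
where $k$, $b$, $\tau$, and $d$ depend on the arrival rates only through $\lambda$. Both $\mathbf K$ and $\tilde{\mathbf K}$ have rank at most one, and their traces are $k$ and $k-pb$. Thus \eqref{eq:main} becomes
\begin{equation}\label{eq:scalar}
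M_{\Delta_1}(s)=\frac{p\,\tau(s)\,d(s)\,(k(s)-1)}{s\,\big(1-k(s)+p\,b(s)\big)}.
\end{equation}

Under $\sP$, summing the geometric series in \eqref{eq:Q} gives \eqref{eq:YP}, together with $\E[Y^\sP]=1/(\lambda M_S(-\lambda))$ and $M_T(s)=M_S(s-\lambda)/M_S(-\lambda)$. Here $U_i=\delta_0$, so
\[
k=M_{Y^\sP},\quad b(s)=\E[e^{sY^\sP};V\le Y^\sP],\quad d(s)=\E[e^{sV};V\le Y^\sP],\quad\tau(s)=\lambda M_S(s-\lambda).
\]
By \eqref{eq:YP}, $\tau(s)(k(s)-1)/s=M_{Y^\sP}(s)$, and \eqref{eq:PP} follows.

Under $\sB$, we have $(Y,T)=(Z+S,S)$, $U_i=U^\sB$, $\mathbf A=0$, and $d=M_V$. Using $U^\sB*Q^\sB=U^\sB-\delta_0$ in \eqref{eq:B} gives
\[
k(s)=b(s)=1+(M_{Y^\sB}(s)-1)h(s).
\]
Hence $k'(0^-)=c^\sB$ and $\tau=w/c^\sB$, and \eqref{eq:BB} follows. This proves Corollary~\ref{cor}.

\subsection{NWU Service Times}\label{sec:nwu}

\subsubsection{Reduction to counting}
We compare the probabilities that the AoI at time $t$ exceeds $x$. For a system started empty it suffices to take $x\le t$. Shift time so that $[t-x,t]$ becomes $[0,x]$. The argument makes no assumption on the state at time $0$, so it also covers the stationary case.

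Call a packet \emph{new} if it is generated after time $0$, and let $N^\pi(x)$ count the new packets delivered by time $x$. The source indices are i.i.d. and do not influence the motion of packets. Therefore
\begin{equation}\label{eq:count}
\Pr(\Delta_1^\pi(t)>x)=\E\big[(1-p)^{N^\pi(x)}\big].
\end{equation}
Similarly, $\Pr(\max_i\Delta_i^\pi(t)>x)=\E[\chi(N^\pi(x))]$, where $\chi(m)$ is the probability that $m$ i.i.d. indices miss some source. Both functions of the count are nonincreasing. It is thus enough to prove
\begin{equation}\label{eq:goal}
N^\pi(x)\lest N^\sP(x).
\end{equation}

\subsubsection{The transmitter}
Let $\sigma$ be the first time at which a new packet leaves the transmitter under $\pi$. Condition on the arrival times and on the service times of the old packets. Lemma~\ref{lem:count}, applied to $F$, shows that preemption maximizes the probability of at least one new departure by any given time. Under preemption the first new departure time has the law of $Y^\sP$. Hence
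\begin{equation}\label{eq:sigma}
Y^\sP\lest\sigma .
\end{equation}

The transmitter regenerates at $\sigma$. New packets therefore leave it at the times $\sigma+\mathcal R$, where $\mathcal R$ is a renewal set of $Q$ independent of $\sigma$. By Lemma~\ref{lem:factor}, we may apply Lemma~\ref{lem:embed} with $Q'=Q^\sP$ and $H_+(dt)=\kappa(t)\,dt$. Using additional randomness, draw $\mathcal R'\supseteq\mathcal R$ from its conditional law given $\mathcal R$. Then $\mathcal R'$ is a renewal set of $Q^\sP$ independent of $\sigma$.

\subsubsection{The relays}
Build an auxiliary copy of the relays and the sink server. It is empty at time $0$, preempts everywhere, and receives packets at the times $\sigma+\mathcal R'$. Drive corresponding relays of the two systems by the same Poisson clock, a coupling also used in \cite{bedewy}. At each tick, the packet in the relay, if there is one, moves on.

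We claim that whenever a relay holds a new packet under $\pi$, its auxiliary copy is occupied. This holds at time $0$. A transmitter departure preserves it because $\mathcal R\subseteq\mathcal R'$. A tick empties the relay in both systems, and if it forwards a new packet under $\pi$, it forwards an auxiliary packet too. Blocking or discarding under $\pi$ cannot violate the claim.

Consequently, new packets reach the sink server under $\pi$ only at times in the set $\mathcal A$ of arrivals to the auxiliary sink server. For $n=0$ this is immediate.

\subsubsection{The sink server}
Condition on the whole transmitter process, $\mathcal R'$, the relay clocks, and the service times of the old packets. This fixes $\mathcal A$. The transmitter does not observe the other servers, so the computation times of the new packets remain i.i.d. with law $G$. The policy $\pi$ remains causal with respect to them. By Lemma~\ref{lem:count}, $N^\pi(x)$ is stochastically at most the number of auxiliary deliveries by time $x$.

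Let $\Phi(y)$ count the deliveries by time $y$ in an initially empty preemptive line of relays and sink server that is fed at the times $\mathcal R'$. Set $\Phi(y)=0$ for $y<0$. The auxiliary count has the law of $\Phi(x-\sigma)$, with $\Phi$ independent of $\sigma$. Under $\sP$, old packets have no effect on new ones, so $N^\sP(x)$ has the law of $\Phi(x-Y^\sP)$, with $\Phi$ independent of $Y^\sP$. Since $\Phi$ is nondecreasing, \eqref{eq:sigma} implies \eqref{eq:goal}. This proves Theorem~\ref{th:nwu}.

\subsection{NBU Service Times}\label{sec:nbu}

\subsubsection{Dependence on the traffic share}
An NBU law satisfies $\bar F(lx)\le\bar F(x)^l$, so its tail decays at least exponentially. The functions $k$, $b$, $d$, and $\tau$ of Section~\ref{sec:cor} are then analytic near $0$ under both policies, and $b(0)>0$. In particular, the average ages are finite.

Keep $\lambda$ fixed and divide \eqref{eq:scalar} by its value at $p=1$. The quotient is $p(1-k+b)/(1-k+pb)$, whose logarithmic derivative at $s=0$ is $(1/p-1)k'(0)/b(0)$. Hence
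\begin{equation}\label{eq:mean}
\E[\Delta_1^\pi]=m^\pi+\frac{1-p}{p}\,c^\pi,\qquad\pi\in\{\sP,\sB\},
\end{equation}
where $m^\pi$ is the average AoI of a single source of rate $\lambda$.

\subsubsection{The single-source terms}
By \eqref{eq:count} with $p=1$, $m^\pi$ is the mean time until the first delivery of a new packet in the stationary system.

Under $\sP$, this time consists of the wait for an arrival, the time until the transmitter first completes a new packet, and the further time until the sink server does so. Given the arrival times, the second part exceeds $t$ with probability $\prod_l\bar F(y_l)$, where the $y_l$ are the lengths of the pieces into which the arrivals cut $[0,t]$. By the NBU property, this product is at least $\bar F(t)$. The same argument applies to the third part with $G$. Thus
\begin{equation}\label{eq:mP}
m^\sP\ge1/\lambda+\E[S]+\E[V].
\end{equation}

Under $\sB$, we use the fact that a remaining NBU service time has conditional mean at most that of a full one. First wait until the transmitter holds no old packet, which takes a mean time of at most $\E[S]$. Then wait until the sink server holds no old packet, which takes a mean time of at most $\E[V]$. The sink server is now empty. The next transmitter departure comes after a mean time of at most $1/\lambda+\E[S]$. That packet is new, is admitted, and is delivered after one computation time. Hence
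\begin{equation}\label{eq:mB}
m^\sB\le1/\lambda+2\E[S]+2\E[V].
\end{equation}
Equations \eqref{eq:mean}--\eqref{eq:mB} give \eqref{eq:nbu}.

\subsubsection{The sign of $\gamma$}
Let $Y_1,Y_2,\dots$ be i.i.d. with law $Q^\sP$. Since $G$ is NBU,
\begin{equation}\label{eq:c1}
c^\sP=\E[Y^\sP]\sum_{l\ge0}\E\Big[\prod_{j=1}^l\bar G(Y_j)\Big]\ \ge\ \E[Y^\sP]\sum_{l\ge0}\E\Big[\bar G\Big(\sum_{j=1}^lY_j\Big)\Big]=\E[Y^\sP]\int\bar G\,dU^\sP=:c'.
\end{equation}
Since $F$ is NBU, the function $\kappa$ in \eqref{eq:kappaB} is nonpositive, and $1+\hat\kappa>0$ by \eqref{eq:factor}. Thus $H=\sum_{l\ge0}(-\kappa(t)\,dt)^{*l}$ is a nonnegative measure with
\[
\hat H=\frac1{1+\hat\kappa}=\frac{1-\hat Q^\sP}{1-\hat Q^\sB}.
\]
It follows that $U^\sB=U^\sP*H$. Letting $z\downarrow0$ shows that $H$ has total mass $\E[Y^\sP]/\E[Y^\sB]$. Therefore
\begin{equation}\label{eq:c2}
c'-c^\sB=\E[Y^\sB]\iint\big[\bar G(v)-\bar G(v+y)\big]U^\sP(dv)H(dy)\ \ge\ \E[Y^\sB]\int G(y)\,H(dy)\ \ge\ 0,
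\end{equation}
where the first inequality keeps only the atom of $U^\sP$ at $0$. This proves $\gamma\ge0$.

For the equality case, note that a law with mean in $(0,\infty)$ that satisfies \eqref{eq:nwu} with equality almost everywhere does so everywhere, by right continuity, and is thus exponential. There are three cases.
\begin{itemize}
\item If $F$ is not exponential, then $\kappa$ is negative on a set of positive measure. Hence $H$ has unbounded support, and \eqref{eq:c2} gives $c'>c^\sB$.
\item If $F$ is exponential and $G$ is not, then $Q^\sP=Q^\sB$ has a positive density on $(0,\infty)$. The term $l=2$ makes \eqref{eq:c1} strict.
\item If both are exponential, then \eqref{eq:c1} is an equality and $H=\delta_0$, so $\gamma=0$.
\end{itemize}
Finally, \eqref{eq:mean} and \eqref{eq:mP} give $\E[\Delta_1^\sP]>\E[S]+\E[V]$. Together with \eqref{eq:nbu}, this yields $\E[\Delta_1^\sB]<2\E[\Delta_1^\sP]$. The right side of \eqref{eq:nbu} is negative exactly when $p<\gamma/(\gamma+\E[S]+\E[V])$.

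\section{Validations and Examples}\label{sec:val}

Let $S$ and $V$ be exponential with rates $\mu$ and $\alpha$. Under both policies, $M_Y(s)=\lambda\mu/((\lambda-s)(\mu-s))$, and
\begin{align*}
\E[e^{sV};V\le Y]&=\frac{\alpha(1-M_Y(s-\alpha))}{\alpha-s},&
\E[e^{sY};V\le Y]&=M_Y(s)-M_Y(s-\alpha),\\
h(s)&=\frac1{1-M_Y(s-\alpha)},&
\frac{w(s)}{h(0)}&=\frac{\mu\alpha(\lambda+\mu+\alpha-s)}{(\mu-s)(\lambda+\alpha)(\mu+\alpha-s)}.
\end{align*}
Corollary~\ref{cor} then gives
\begin{align*}
M_{\Delta_1^\sP}(s)&=\frac{\lambda_1\mu\alpha(\lambda+\mu+\alpha-s)}{\lambda_1\mu\alpha(\lambda+\mu+\alpha-2s)-s(\lambda+\mu-s)(\lambda+\alpha-s)(\mu+\alpha-s)},\\
M_{\Delta_1^\sB}(s)&=M_{\Delta_1^\sP}(s)\cdot\frac{\mu(\lambda+\mu-s)}{(\lambda+\mu)(\mu-s)}\cdot\frac{\alpha(\lambda+\alpha-s)}{(\lambda+\alpha)(\alpha-s)}.
\end{align*}
After normalization by $\mu$, these are Theorems 1 and 2 of \cite{source}. They imply
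\[
\E[\Delta_1^\sB]-\E[\Delta_1^\sP]=\frac1\mu+\frac1\alpha-\frac1{\lambda+\mu}-\frac1{\lambda+\alpha},
\]
so \eqref{eq:nbu} is tight as $\lambda\to\infty$. For $p=1$ we have $\E[\Delta_1^\sP]=1/\lambda+1/\mu+1/\alpha$, and the ratio of the two average ages tends to $2$. This completes the proof of Theorem~\ref{th:nbu}.

For a non-exponential example, take $S=V=1$ and $\lambda=1$. Corollary~\ref{cor} gives $\E[\Delta_1^\sP]=e/p+1$ and $\E[\Delta_1^\sB]=2/p+5/4$. Here blocking is better for every traffic share.

\section{Conclusions}

We obtained the MGF of the AoI for Poisson sources and two bufferless servers with general service times and general preemption probabilities. For common NWU laws, preemption is stochastically optimal among admissible policies, also in the presence of exponential relays. For common NBU laws that are not both exponential, blocking gives a smaller average AoI to every sufficiently infrequent source. We leave open whether preemption still dominates blocking when the relays have arbitrary NWU laws.

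\appendices
\section{The Busy-Period Restriction Cannot Be Dropped}

Take $n=0$, $\lambda=1$, and a preemptive sink server with $V\sim\mathrm{Exp}(2)$. Let $S=0$ with probability $1/2$, and let $S\sim\mathrm{Exp}(3/2)$ otherwise. Both laws are NWU. If the transmitter departures form a renewal process, the delivery rate is $\vartheta=\E[1-e^{-2Y}]/\E[Y]$.

Under $\sP$, a busy period of positive length ends at the first ring of two independent exponential clocks. One has rate $3/2$ and represents completion. The other has rate $1/2$ and represents preemption by a packet with $S=0$. Hence $\E[Y^\sP]=5/4$, $\E[e^{-2Y^\sP}]=1/4$, and $\vartheta^\sP=3/5$.

Now let the transmitter block, rather than preempt, during the first $\epsilon$ time units after each of its departures. This disables the second clock during that interval, and the departures still form a renewal process. Couple the two interdeparture times through the clocks. They differ only on an event of probability $q_\epsilon>0$, on which $Y^\sP\le\epsilon$. Conditionally on this event, the modified time $Y$ converges to $\mathrm{Exp}(2)$ in law, and its mean converges to $1/2$, as $\epsilon\downarrow0$.

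Put $f(y)=1-e^{-2y}-3y/5$, so that $\E[f(Y^\sP)]=0$. Then
\[
\E[f(Y)]=q_\epsilon\Big(\frac12-\frac3{10}+o(1)\Big)>0
\]
for small $\epsilon$. The modified policy therefore has $\vartheta>3/5$.

Under either policy, $N(x)/x\to\vartheta$ almost surely. By \eqref{eq:count}, $\Pr(\Delta_1>1/p)\to e^{-\vartheta}$ as $p\downarrow0$. For small $p$, the AoI under $\sP$ is thus not stochastically smaller than the AoI under this causal, source-blind policy.

\end{document}
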